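# Deformation classes of path-complete $p$-dominant switching linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine when two path-complete $p$-dominant switching linear systems can be deformed into each other without losing dominance, if fast state variables may be added. For every closed shift-invariant language, the only obstruction is an orientation class of the dominant subspaces. More generally, compact families of systems are classified by vector bundles of rank $p$. The orientation class also determines the least number of quadratic cones that can be reached by deformation. For $p=1$ and arbitrary switching, equivalent systems of dimension $n$ can be joined in dimension $n^3$. Under constrained switching, there is no bound independent of the language, even for scalar systems.

## I. INTRODUCTION

A stable switching linear system remains stable when its matrices are scaled down, and it eventually acquires a common quadratic Lyapunov function. In stability analysis, the need for several Lyapunov functions therefore disappears under deformation.

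Berger, Forni and Jungers [1] introduced path-complete $p$-dominance, where quadratic cones indexed by the states of an automaton certify a $p$-dimensional dominant behavior. The property is equivalent to the existence of a dominated splitting [2]. Scaling has no effect on cones, which raises two questions. Which dominant systems can be tuned continuously into each other? And how many cones remain necessary after the best such tuning?

Avila, Bochi and Yoccoz [3] found all the components of the set of dominated pairs in $SL(2,\mathbb R)$, and showed that three matrices already behave in a much more complicated way. In higher dimension, domination has been characterized by multicones [4], [5], but we know of no classification of the components.

We answer both questions in all dimensions, allowing the addition of fast state variables. For arbitrary switching, the answer is as follows. For a word $w$, let $s_A(w)$ be the sign of the product of the $p$ dominant eigenvalues of the corresponding product of modes. Two systems $A$ and $B$ can be deformed into each other if and only if $s_A=s_B$. A strongly connected path-complete automaton certifies some deformation of $A$ if and only if its transitions can be given signs that multiply to $s_A$ along its cycles.

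We also study how many variables must be added. For $p=1$ and a language of finite type, the number is bounded independently of the number of cones and of the dominance gap. Its dependence on the language cannot be removed.

Section II contains the definitions and a construction that stores memory of the switching signal in fast variables. The classification is proved in Section III and applied to automata in Section IV. Section V treats the dimension, and Section VI compares the results with earlier work.

## II. DEFORMATIONS OF PATH-DOMINANT SYSTEMS

### A. Systems and cocycles

Let $\Sigma=\{1,\dots,N\}$ and $(S\sigma)(t)=\sigma(t+1)$. A *language* is a nonempty closed set $\mathcal L\subseteq\Sigma^{\mathbb Z}$ with $S\mathcal L=\mathcal L$. It has *memory $k$*, and is then of *finite type*, if it is defined by a list of allowed words of length $k+1$. It is *irreducible* if any two of its finite words occur, one after the other, in some signal. Arbitrary switching, $\mathcal L=\Sigma^{\mathbb Z}$, is irreducible and has memory $0$.

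A *system* is a tuple $A=(A_1,\dots,A_N)$ of real $n\times n$ matrices, possibly singular, with dynamics $x(t+1)=A_{\sigma(t)}x(t)$. For $w=i_1\cdots i_t$, put $A_w=A_{i_t}\cdots A_{i_1}$.

For a finite automaton $G=(Q,\Sigma,\delta)$, let $X_G\subseteq\delta^{\mathbb Z}$ be its space of bi-infinite paths and $\pi:X_G\to\Sigma^{\mathbb Z}$ the label map. Every state is assumed to lie on such a path. The automaton is *path-complete* if $\mathcal L\subseteq\pi(X_G)$. A *cycle* is any closed finite path.

**Definition 1** ([1]). Let $1\le p\le n$. The system $A$ is *$p$-dominant with respect to $G$* if there are nonsingular symmetric matrices $P_q$ with exactly $p$ negative eigenvalues, and rates $\gamma_d>0$, such that
$$A_i^\top P_{q'}A_i-\gamma_d^2P_q\prec0\qquad\text{for all }d=(q,i,q')\in\delta.\tag{1}$$
We write $\mathcal D_n$ for the set of systems that satisfy this for some path-complete $G$. ⌟

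The cone associated with $P$ is $\mathcal K(P)=\{y:y^\top Py\le0\}$. We add fast variables through the inclusions $\mathcal D_n\subseteq\mathcal D_m$, $A\mapsto A\oplus0$.

**Definition 2.** Two systems are *joined in dimension $m$* if a path in $\mathcal D_m$ connects them, and *equivalent* if this holds for some $m$. A *family* is a continuous map from a compact metric space $\Theta$ to some $\mathcal D_n$. Two families are *equivalent* if they are homotopic in some $\mathcal D_m$. ⌟

Our deformations will first be built among more general objects. A *cocycle* over a homeomorphism $S$ of a compact metric space $X$ is a continuous map $B:X\to\mathbb R^{n\times n}$. Put $B^t(x)=B(S^{t-1}x)\cdots B(x)$. The cocycle is *dominated* if there is a continuous splitting $\mathbb R^n=H(x)\oplus V(x)$, with $\dim H=p$, such that
$$B(x)H(x)=H(Sx),\qquad B(x)V(x)\subseteq V(Sx),$$
$$\|B^t(x)|_{V(x)}\|\le c\rho^t\,\mathfrak m(B^t(x)|_{H(x)})$$
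for constants $c$ and $\rho<1$. Here $\mathfrak m$ denotes the least singular value.

The next lemma is essentially known [2], [4], [9]. We include a proof that covers singular matrices.

**Lemma 1.** A cocycle $B$ is dominated if and only if there are a continuous function $\gamma>0$ and a continuous field $P$ of nonsingular symmetric matrices with $p$ negative eigenvalues such that
$$B(x)^\top P(Sx)B(x)-\gamma(x)^2P(x)\prec0.\tag{2}$$
In that case, $H(x)$ lies in $\mathcal K(P(x))$ and consists of the endpoints of the bounded backward trajectories of $B/\gamma$. Moreover, $H(x)$ is determined by the matrices $B(S^tx)$ with $t<0$, and $V(x)$ by those with $t\ge0$. ⌟

*Proof.* Assume (2). Along a trajectory $(y_t)$ of $C=B/\gamma$, put $Q_t=y_t^\top P(S^tx)y_t$. For uniform constants $0<\varepsilon<\kappa$,
$$Q_{t+1}\le Q_t-\varepsilon|y_t|^2,\qquad |Q_t|\le\kappa|y_t|^2.$$
A negative value of $Q_t$ thus grows exponentially forward in time, and a positive value grows exponentially backward. Hence bounded forward trajectories have $Q_t\ge0$, and bounded backward trajectories have $Q_t\le0$. These sign conditions give, respectively,
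$$\varepsilon|y_t|^2\le(1-\varepsilon/\kappa)^tQ_0\quad(t\ge0),\qquad \varepsilon|y_{t-1}|^2\le(1+\varepsilon/\kappa)^t|Q_0|\quad(t\le0).$$

Let $V(x)$ and $H(x)$ be the spaces of values $y_0$ of these two kinds of trajectories. The estimates show that both have closed graphs, that $C$ uniformly contracts $V$, and that $C$ is bijective and uniformly expanding on $H$. They meet only at $0$, since $Q_0\le0\le Q_1$ forces $y_0=0$.

Pull back a maximal positive subspace from time $t$, push forward a maximal negative subspace from time $-t$, and take limits as $t\to\infty$. This gives $\dim V\ge n-p$ and $\dim H\ge p$. The spaces are therefore complementary, and they are continuous because their graphs are closed.

Conversely, choose $k$ with $\|B^k|_V\|\le\frac14\mathfrak m(B^k|_H)$, and set $\gamma^k=\frac12\mathfrak m(B^k|_H)$. Estimate $B^t$ by cutting it into blocks of length $k$, and take the geometric mean over the $k$ possible offsets. This shows that $C=B/\gamma$ exponentially contracts $V$ and expands $H$. For $h\in H(x)$ and $v\in V(x)$, define the form
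$$h+v\longmapsto\sum_{t\ge0}|C^tv|^2-\sum_{t\ge1}|C^{-t}h|^2 .$$
It decreases by $|v|^2+|h|^2$ in one step, which proves (2).

Finally, domination shows that $H(x)$ is the limit of the top $p$ left singular directions of $B^t(S^{-t}x)$. Likewise, $V(x)$ is the limit of the bottom $n-p$ right singular directions of $B^t(x)$. ∎

Since (2) is strict, domination is an open property. For the same reason, a continuous family of dominated cocycles indexed by $\Theta$ is a dominated cocycle over $\Theta\times X$.

A function on $\mathcal L$ has *range $k$* if it depends only on the word $d=\sigma(-k)\cdots\sigma(k)$. These words are the transitions of the *window automaton* $G_k$. The transition $d$ is labeled by its middle letter, and leads from its prefix $d^-$ to its suffix $d^+$, both of length $2k$.

Approximating $P$ and $\gamma$ by locally constant functions, we see that a dominated cocycle of finite range satisfies (1) on $G_k$ for large $k$, with its value $B_d$ in place of $A_i$. Conversely, (1) gives a dominated splitting over $X_G$. This splitting depends only on the labels, so by compactness it descends continuously to $\pi(X_G)$. We recover the characterization in [2]: $A\in\mathcal D_n$ if and only if $\sigma\mapsto A_{\sigma(0)}$ is dominated over $\mathcal L$.

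### B. Storing memory in fast variables

**Lemma 2.** Attach a matrix $B_d$ to each transition of an automaton, and subspaces $W_q\subseteq U_q$, with $\dim U_q/W_q$ constant, to each state. Suppose that:

- $B_dW_q\subseteq W_{q'}$ and $B_dU_q\subseteq U_{q'}$ for each transition $d$ from $q$ to $q'$;
- the product along every sufficiently long path vanishes on the initial $W_q$ and has its range in the final $U_{q'}$.

If the maps induced on the spaces $U_q/W_q$ satisfy (1) for some forms, then so do the $B_d$, with the same $p$ and the same rates. The quotient maps identify the dominant spaces of the two cocycles. ⌟

*Proof.* After a choice of complements, the $B_d$ are block triangular with three diagonal blocks. Long products of each outer block vanish. For such a block $Z$, define
$$Q_q(y)=\sum\frac{|Z_{d_t}\cdots Z_{d_1}y|^2}{\gamma_{d_1}^2\cdots\gamma_{d_t}^2},$$
where the sum is over all paths from $q$, including the empty one. This is a positive definite form, and $Q_{q'}(Z_dy)\le\gamma_d^2(Q_q(y)-|y|^2)$. So the block diagonal part satisfies (1). Rescaling the three groups of coordinates makes the remaining blocks arbitrarily small, which proves the first claim.

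Long products act bijectively on the dominant spaces, so $H\subseteq U$ and $H\cap W=0$. Bounded backward trajectories project to bounded backward trajectories. The second claim follows from Lemma 1. ∎

Let $B$ be a cocycle of range $k$ over $\mathcal L$. Define $B_d$ arbitrarily for the words $d\in\Sigma^{2k+1}$ that do not occur in $\mathcal L$. The *lift* of $B$ is the system
$$\widehat B_i=\sum_{d\text{ with middle letter }i}e_{d^+}e_{d^-}^\top\otimes B_d\tag{3}$$
on $\mathbb R^{\Sigma^{2k}}\otimes\mathbb R^n$. It records the last $k$ letters and guesses the next $k$. Kronecker lifts of this form are familiar in constrained stability analysis [10].

**Proposition 3.**

(a) If $B$ is dominated, then $\widehat B\in\mathcal D_{N^{2k}n}$. Projection on the block indexed by $\sigma(-k)\cdots\sigma(k-1)$ identifies the dominant spaces of $\widehat B$ and $B$, together with the dynamics on them.

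(b) Two families in $\mathcal D_n$ that are homotopic through dominated cocycles of range $k$ are homotopic in $\mathcal D_{N^{2k}n}$.

(c) Two families that are homotopic through dominated cocycles are equivalent. ⌟

*Proof.* Parts (a) and (b) are immediate for $k=0$, so let $k\ge1$.

(a) Let $q=\sigma(-k)\cdots\sigma(k-1)$. Let $W_q$ be the sum of the blocks whose last $k$ letters differ from those of $q$, and put $U_q=W_q\oplus(e_q\otimes\mathbb R^n)$.

Along $\sigma$, a wrong guess stays wrong until it is annihilated, which takes at most $k$ steps. The block $q$ is mapped by $B(\sigma)$ to the next correct block, up to wrong guesses. After $k$ steps, every surviving block has the correct first $k$ letters and so lies in $U$. Lemma 2 therefore applies on any sufficiently large window automaton.

(b) On the words that do not occur in $\mathcal L$, interpolate linearly between the modes of the two families. Then lift the homotopy. By (a), this gives a homotopy of dominant systems. An endpoint $A$ has been replaced by $(T_i\otimes A_i)_i$, where $T$ is the lift of the constant $1$. It remains to join this system to $A\oplus0$, continuously in $A$.

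Write $\mathbb R^{\Sigma^{2k}}=\mathbb R^{\Sigma^k}\otimes\mathbb R^{\Sigma^k}$, and let $\mathbf 1$ be the all-ones vector. Every $T_i$ preserves $W=\mathbf 1^\perp\otimes\mathbf 1$ and $U=\mathbb R^{\Sigma^k}\otimes\mathbf 1$, and induces the identity on the line $U/W$. Products of length $k$ vanish on $W$ and have range in $U$.

In a fixed adapted basis, multiply all blocks of $T_i$ except the middle diagonal entry by $\tau$, and let $\tau$ decrease from $1$ to $0$. By Lemma 2, the tensor product with $A$ stays dominant. At $\tau=0$, all the $T_i$ have become the same idempotent of rank one. A path of conjugations takes it to $e_1e_1^\top$, and $e_1e_1^\top\otimes A=A\oplus0$.

(c) In the homotopy, replace each $\sigma$ by a fixed signal of $\mathcal L$ with the same window $\sigma(-k)\cdots\sigma(k)$. The endpoints do not change. For large $k$, domination persists by uniform continuity and openness. Now apply (b). ∎

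## III. THE CLASSIFICATION OF PATH-DOMINANT SYSTEMS

### A. Families of systems

Let $\mathcal M$ be the mapping torus of the language, obtained from $\mathcal L\times[0,1]$ by identifying $(\sigma,1)$ with $(S\sigma,0)$. Put $X=\Theta\times\mathcal L$, with $S$ acting on the second factor.

Consider a *pair* $(F,g)$, where $F$ is a real vector bundle of rank $p$ over $X$ and $g_x:F_x\to F_{Sx}$ is a continuous family of isomorphisms. Gluing the ends of $F\times[0,1]$ by $g$ gives a bundle $E(F,g)$ over $\Theta\times\mathcal M$. A dominated cocycle $B$ over $X$, and in particular a family of systems, thus defines the bundle $E(B)=E(H,B|_H)$.

We use two standard facts about bundles over a compact metric space $Y$ [11]. Every bundle is a direct summand of a trivial one, and every bundle over $Y\times[0,1]$ is isomorphic to the pullback of its restriction to $Y\times\{0\}$.

**Theorem 4.** For every language $\mathcal L$, every $p\ge1$ and every compact metric space $\Theta$, the map $A\mapsto E(A)$ is a bijection from equivalence classes of families indexed by $\Theta$ to isomorphism classes of real vector bundles of rank $p$ over $\Theta\times\mathcal M$. ⌟

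*Proof.* Adding fast variables does not change $E(A)$. A homotopy gives a bundle over $\Theta\times\mathcal M\times[0,1]$, so the map is well defined.

Given a pair $(F,g)$, take continuous linear maps $\iota_x:F_x\to\mathbb R^m$ and $\lambda_x:\mathbb R^m\to F_x$ with $\lambda\iota=\mathrm{id}$. Then
$$B(x)=\iota_{Sx}\,g_x\,\lambda_x\tag{4}$$
is dominated, with $H=\operatorname{im}\iota$ and $V=\ker\lambda$, and $E(B)\cong E(F,g)$.

*Surjectivity.* Pulling back to $X\times[0,1]$ shows that every bundle of rank $p$ over $\Theta\times\mathcal M$ has the form $E(F,g)$. Since $F$ is a summand of a trivial bundle, we can form (4). Approximate $B$ by a cocycle $B'$ of finite range in $\sigma$, so closely that the segment between them is dominated. By Proposition 3(a), the lift of $B'$ is a family of systems whose bundle is $E(B')\cong E(B)$.

*Injectivity.* Let $A$ and $A'$ be families in $\mathcal D_n$, with pairs $(F,g)$ and $(F',g')$. An isomorphism $E(A)\cong E(A')$ is a path of isomorphisms $\phi_\tau:F\to F'$ satisfying $\phi_0g=g'\phi_1$. Put $\phi=\phi_0$. The maps $\phi^{-1}g'\phi_\tau$ form a homotopy between $g$ and $\phi^{-1}g'\phi$.

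Scale the restriction of $A$ to $V$ down to zero. This is a homotopy of dominated cocycles from $A$ to $\iota g\lambda$, where $\iota$ is the inclusion of $H$ and $\lambda$ is the projection along $V$. In the same way, $A'$ is homotopic to $\iota'g'\lambda'$.

In $\mathbb R^n\oplus\mathbb R^n$, set
$$\iota_\alpha=\begin{bmatrix}\cos\alpha\;\iota\\ \sin\alpha\;\iota'\phi\end{bmatrix},\qquad \lambda_\alpha=\begin{bmatrix}\cos\alpha\;\lambda&\ \sin\alpha\;\phi^{-1}\lambda'\end{bmatrix},\qquad 0\le\alpha\le\frac\pi2 .$$
Since $\lambda_\alpha\iota_\alpha=\mathrm{id}$, formula (4) gives a dominated homotopy from $\iota g\lambda\oplus0$ to $0\oplus\iota'\phi g\phi^{-1}\lambda'$. Deforming $g$ into $\phi^{-1}g'\phi$ leads to $0\oplus\iota'g'\lambda'$, and hence to $0\oplus A'$. Conjugation by a path of rotations ends at $A'\oplus0$. By Proposition 3(c), the two families are equivalent. ∎

### B. Individual systems

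Let $\Gamma(\mathcal L)$ be the group of continuous functions $\mathcal L\to\{\pm1\}$, modulo those of the form $u\cdot(u\circ S)$ with $u:\mathcal L\to\{\pm1\}$ continuous.

Since $\mathcal L$ is totally disconnected, every vector bundle over it is trivial. For $A\in\mathcal D_n$, we may thus orient the spaces $H(\sigma)$ continuously. Let $f(\sigma)$ be the sign of the determinant of $A_{\sigma(0)}:H(\sigma)\to H(S\sigma)$. The class
$$s(A)=[f]\in\Gamma(\mathcal L)$$
does not depend on the orientations. We call it the *sign class* of $A$.

If the periodic repetition of $w$ belongs to $\mathcal L$, the product of $f$ over one period is
$$s_A(w)=\operatorname{sign}\big(\lambda_1(A_w)\cdots\lambda_p(A_w)\big),$$
where the eigenvalues are ordered by decreasing modulus.

We will use an elementary case of Livšic's criterion [12]. On the path space of a strongly connected automaton, a continuous sign function with product $1$ along every cycle has the form $u\cdot(u\circ S)$. Indeed, after recoding by long windows, it is a function of the transition, and $u$ is its product along any path from a base state.

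**Theorem 5.** For every language and every $p\ge1$, two path-complete $p$-dominant systems are equivalent if and only if they have the same sign class. Every element of $\Gamma(\mathcal L)$ occurs. If $\mathcal L$ is irreducible and of finite type, then $A$ and $B$ are equivalent if and only if $s_A(w)=s_B(w)$ for all words $w$ whose periodic repetition is in $\mathcal L$. ⌟

*Proof.* Apply Theorem 4 with $\Theta$ a point. A pair is then a continuous map $g:\mathcal L\to GL(p,\mathbb R)$. It is homotopic to a nearby locally constant map, and hence to $\operatorname{diag}(f,1,\dots,1)$, where $f=\operatorname{sign}\det g$.

Functions $f$ in the same class give conjugate pairs, and so isomorphic bundles. Conversely, the proof of Theorem 4 shows that pairs with isomorphic bundles differ by a conjugation and a homotopy. Both operations preserve $[f]$.

An irreducible language of finite type is the path space of the strongly connected automaton $G_k$ for large $k$. The last claim follows from the criterion above. ∎

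**Remark 1.** Singular modes can be avoided. Suppose that $A$ and $B$ are equivalent and that $\det A_i\det B_i>0$ for all $i$. By openness, a dominant path $C^\tau$ joins $A\oplus\eta I$ to $B\oplus\eta I$ for small $\eta>0$. Use the first matrices below along this path, and the second ones, with $0\le\alpha\le1$, at each endpoint $C$:
$$\begin{bmatrix}C_i^\tau&\varepsilon I\\-\varepsilon I&0\end{bmatrix},\qquad\begin{bmatrix}C_i&\alpha\varepsilon I\\-\alpha\varepsilon I&(1-\alpha^2)\varepsilon^2C_i^{-1}\end{bmatrix}.$$
All are invertible, and the systems are dominant for small $\varepsilon$. Append the scalar block $\varepsilon^2\operatorname{sign}\det A_i$. The added blocks at the endpoints now have positive determinant, so they can be moved to $\varepsilon^2I$ while staying small and invertible. Thus $A\oplus\varepsilon^2I$ and $B\oplus\varepsilon^2I$ are joined through dominant systems with invertible modes. ⌟

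## IV. THE NUMBER OF CONES

**Definition 3.** A path-complete automaton $G$ *carries* a class $c\in\Gamma(\mathcal L)$ if there are signs $\epsilon_d$, $d\in\delta$, and continuous sign functions $f$ on $\pi(X_G)$ and $u$ on $X_G$, such that $[f|_{\mathcal L}]=c$ and
$$f(\pi x)=\epsilon_{x(0)}\,u(x)\,u(Sx)\qquad\text{for all }x\in X_G.\tag{5}$$
⌟

When $\pi(X_G)=\mathcal L$ and $c=s(A)$, this implies that the signs $\epsilon_d$ multiply to $s_A(w)$ along every cycle with label $w$. The converse holds if $G$ is also strongly connected.

**Theorem 6.** Let $A\in\mathcal D_n$ and let $G$ be path-complete. Some system equivalent to $A$ is $p$-dominant with respect to $G$ if and only if $G$ carries $s(A)$. Hence the least number of cones over the equivalence class of $A$ is the least number of states of an automaton carrying $s(A)$. ⌟

*Proof.* We work over the language $\pi(X_G)$.

*Necessity.* Let $B$ satisfy (1) on $G$. In coordinates where $P_q=\operatorname{diag}(-I_p,I)$, the $p$-dimensional subspaces of $\mathcal K(P_q)$ are the graphs of the matrices of norm at most one. They form a connected set. Orient them by projection on the first $p$ coordinates.

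For a transition $d=(q,i,q')$, the matrix $B_i$ maps each of these subspaces isomorphically onto a subspace of $\mathcal K(P_{q'})$. By connectedness, the sign $\epsilon_d$ of the determinant depends only on $d$. Since $H(\pi x)$ lies in the cone of the current state of $x$, comparing its two orientations gives (5). So $G$ carries $s(B)$, which equals $s(A)$ when $B$ is equivalent to $A$.

*Sufficiency.* Let $f$ satisfy (5), and choose $k\ge1$ such that $f$ has range $k$. Let $M$ be the lift (3) of the scalar cocycle $f$. By Proposition 3(a), $M$ is $1$-dominant, and its dominant line has a continuous generator $h$ with
$$M_{\sigma(0)}h(\sigma)=f(\sigma)h(S\sigma).$$
Let $v(\sigma)$ be the row vector with kernel $V(\sigma)$ and $v(\sigma)h(\sigma)=1$.

The proof of Proposition 3(a) shows that admissible products of length $2k$ have rank one. They are therefore equal to $\pm h(S^{2k}\sigma)v(\sigma)$. It follows that $H$ and $V$ are locally constant. So are $h$ and $v$, since $h$ is normalized by its coordinate on the current window.

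On $X_G$, put $\tilde h=u\cdot(h\circ\pi)$ and $\tilde v=u\cdot(v\circ\pi)$. If $x(0)=d$ has label $i$, then (5) gives
$$M_i\tilde h(x)=\epsilon_d\tilde h(Sx),\qquad \tilde v(Sx)M_i=\epsilon_d\tilde v(x).\tag{6}$$
Both functions depend on finitely many transitions. Iterating (6) then shows that $\tilde h(x)$ depends only on the transitions at negative times, and $\tilde v(x)$ only on those at nonnegative times.

Suppose that $x$ and $x'$ are at the same state $q$ at time $0$. Joining the past of $x$ to the future of $x'$ gives $\tilde v(x')\tilde h(x)=1$. Let $U_q$ be the span of the vectors $\tilde h(x)$ for such paths $x$. All the $\tilde v(x')$ restrict to the same nonzero functional $\ell_q$ on $U_q$. Put $W_q=\ker\ell_q$.

Any past ending at $q$ can be continued by any transition $d=(q,i,q')$. Hence (6) gives $M_iU_q\subseteq U_{q'}$ and $\ell_{q'}M_i=\epsilon_d\ell_q$ on $U_q$. Products along paths of length $2k$ vanish on $W$ and have range in $U$. The induced scalars $\epsilon_d$ satisfy (1) with $P_q=-1$ and rates $1/2$.

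By Lemma 2, $M$ is $1$-dominant with respect to $G$, with rates $1/2$. Appending $-I_{p-1}$ to each form shows that $M\oplus I_{p-1}$ is $p$-dominant with respect to $G$. Its sign class over $\mathcal L$ is $s(A)$, so it is equivalent to $A$ by Theorem 5. ∎

In particular, under arbitrary switching, a system can be deformed into one with a single contracted cone if and only if $s_A(ww')=s_A(w)s_A(w')$ for all words $w,w'$.

**Example 1.** The following is a singular version of an example in [3, §2.1]. Take arbitrary switching, $k\ge1$, $2^{k-1}<c<2^k$, and
$$A_1=\begin{bmatrix}1&0\\0&1/2\end{bmatrix},\qquad A_2=ba,\qquad b=\begin{bmatrix}1\\1\end{bmatrix},\quad a=\begin{bmatrix}1&-c\end{bmatrix}.$$
If the past ends with $21^i$ and the future begins with $1^j2$, set $H=\mathbb RA_1^ib$ and $V=\ker(aA_1^j)$. Take limits when $i$ or $j$ is infinite. These spaces are invariant, and they are transverse because $aA_1^{i+j}b=1-c2^{-i-j}$ is bounded away from zero. Mode $2$ annihilates $V$, and the word $1^t$ contracts it by $O(2^{-t})$ relative to $H$. So $A$ is $1$-dominant.

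Each gap of fewer than $k$ letters $1$ between cyclically consecutive letters $2$ contributes a factor $-1$ to $s_A(w)$. The automaton that counts the letters $1$ since the last $2$, saturating at $k$, carries this class with $k+1$ states.

Suppose that an automaton with at most $k$ states carries it. Some power of $21^k$ labels a cycle, whose sign is $+1$. One block $1^k$ contains a subcycle, also of sign $+1$. Deleting this subcycle leaves a cycle with exactly one short gap and sign $+1$, a contradiction.

The least number of cones in the class of $A$ is thus exactly $k+1$. In particular, planar pairs represent infinitely many equivalence classes. ⌟

## V. THE DIMENSION OF A DEFORMATION

The windows used in Theorem 4 depend on the systems, so its proof gives no uniform bound on the dimension. In this section $p=1$.

### A. A cubic bound

We use the classical cone criterion [13], [14]. Let $K(x)$ be a locally constant field of closed, convex, pointed cones with nonempty interior. A cocycle that maps $K(x)\setminus\{0\}$ into $\operatorname{int}K(Sx)$ for every $x$ is dominated with $p=1$.

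**Theorem 7.** Let $p=1$, let $n\ge2$, and let $\mathcal L$ have memory $k$. Equivalent systems in $\mathcal D_n$ are joined in dimension $N^{2k}n^3$. Under arbitrary switching, dimension $n^3$ suffices. ⌟

The last statement also holds for $n=1$, because equivalent scalar systems then have modes of the same signs.

*Proof.* We first show that a system $C$ of dimension at least two with trivial sign class is homotopic to the constant cocycle $R=e_1e_1^\top$ through dominated cocycles of range $k$.

*Step 1: orientations.* Choose continuous unit vectors $h(\sigma)\in H(\sigma)$ such that $C_{\sigma(0)}h(\sigma)$ is a positive multiple of $h(S\sigma)$. Let $v(\sigma)$ be the unit row vector with kernel $V(\sigma)$ and $v(\sigma)h(\sigma)>0$.

If $\sigma$ and $\sigma'$ have the same past, then $h(S^{-t}\sigma)=\pm h(S^{-t}\sigma')$, with a sign independent of $t\ge0$. These two signals approach each other as $t\to\infty$, so the sign is $+$. Thus $h$ depends only on the past. Similarly, $v$ depends only on the future.

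Put $b(\sigma)=\sigma(-k)\cdots\sigma(-1)$. If $b(\sigma)=b(\sigma')$, the past of $\sigma'$ followed by the future of $\sigma$ belongs to $\mathcal L$. Hence
$$v(\sigma)h(\sigma')>0\qquad\text{whenever }b(\sigma)=b(\sigma').\tag{7}$$

*Step 2: convex cones.* Call a family $K=(K_b)$ of closed convex cones *positive* if $v(\sigma)y>0$ for all $\sigma$ and all nonzero $y\in K_{b(\sigma)}$. Write $K\Subset K'$ if $K_b\setminus\{0\}\subseteq\operatorname{int}K'_b$ for all $b$. Let $\Phi(K)_{b'}$ be the sum of the finitely many cones $C_{\sigma(0)}K_{b(\sigma)}$ with $b(S\sigma)=b'$.

The row vector $v(S\sigma)C_{\sigma(0)}$ is a positive multiple of $v(\sigma)$. Joining pasts and futures as above, we see that $\Phi$ preserves positivity, and that no nonzero vector of a positive family is sent to zero.

By (7) and compactness, there is a positive family $K^0$ with every $h(\sigma)$ interior to $K^0_{b(\sigma)}$. By domination, the directions in $C^t(\sigma)K^0_{b(\sigma)}$ approach $h(S^t\sigma)$ uniformly. So $\Phi^t(K^0)\Subset K^0$ for some $t$.

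Taking sufficiently small successive enlargements, we obtain positive families $K^1,\dots,K^{t-1}$ with $\Phi(K^{j-1})\Subset K^j$ and $\Phi(K^{t-1})\Subset K^0$. Their sum $K=K^0+\dots+K^{t-1}$ is positive and satisfies $\Phi(K)\Subset K$.

*Step 3: the homotopy.* For each $b$, let $v_b=v(\sigma)$ for some $\sigma$ with $b(\sigma)=b$, and choose $h_b\in\operatorname{int}K_b$ with $v_bh_b=1$. The cocycles
$$(1-\tau)\,C_{\sigma(0)}+\tau\,h_{b(S\sigma)}v_{b(\sigma)},\qquad0\le\tau\le1,$$
have range $k$ and satisfy the cone criterion. In dimension at least two, the pairs $(h,v)$ with $vh=1$ form a path-connected set. Move each $(h_b,v_b)$ to $(e_1,e_1^\top)$ within this set. The resulting cocycles have the form (4), so they are dominated, and they end at $R$.

*Step 4: tensor products.* The tensor product of two cocycles dominated with $p=1$ is again dominated with $p=1$. Its dominant line is the product of the two lines, and the sign classes multiply.

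If $A,B\in\mathcal D_n$ are equivalent, then $B\otimes B$ and $A\otimes B$ have trivial class. Steps 1–3, in dimension $n^2$, give homotopies of range $k$
$$A\otimes R\ \simeq\ A\otimes B\otimes B\ \simeq\ R\otimes B .$$
The endpoints are conjugate to $A\oplus0$ and $B\oplus0$ by matrices of positive determinant, and so are connected to them. Proposition 3(b) completes the proof. ∎

### B. No bound independent of the language

The next result shows that, partway through a deformation, the matrices may be forced to store a large part of the description of the language. The proof counts sign patterns of polynomials, as in lower bounds for sign rank [17]. We use the following bound [15], [16]: for fixed $\nu$, any $s$ real polynomials of degree at most $\Delta$ in $\nu$ variables have $O((s\Delta)^\nu)$ sign patterns in $\{-1,0,1\}^s$.

**Theorem 8.** Let $p=1$, and consider the scalar systems $A=(1,-1,1)$ and $B=(1,1,1)$. For every $m$, there is an irreducible language of finite type on three letters for which $A$ and $B$ are equivalent but are not joined in dimension $m$. ⌟

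*Proof. Step 1: the languages.* Let $r\ge2$ and $J=2^{r-1}$. Let $w_1,\dots,w_J$ be the words consisting of the letter $3$ followed by $r$ letters from $\{1,2\}$, with an even number of letters $2$.

For $o\in\{\pm1\}^J$, put $a(i,j)=1$ if $o_i=o_j$, and $a(i,j)=2$ otherwise. Let $\mathcal L_o$ consist of all shifts of all concatenations
$$\cdots w_{i_0}\,a(i_0,i_1)\,w_{i_1}\,a(i_1,i_2)\,w_{i_2}\cdots .$$
This language is irreducible. It is of finite type because the letter $3$ marks the blocks.

If time $0$ falls in a block $w_i\,a(i,j)$, let $u(\sigma)$ be $o_i$ multiplied by $-1$ for each letter $2$ of that block before time $0$. Then $u(S\sigma)=A_{\sigma(0)}u(\sigma)$. So $s(A)$ is trivial, and $A$ and $B$ are equivalent by Theorem 5.

*Step 2: signs along a deformation.* Suppose that a path $D=D(\tau)$ joins $A$ to $B$ in dimension $m$, for the language $\mathcal L_o$. The periodic repetition of $w_i1$ belongs to $\mathcal L_o$. We can therefore choose, continuously in $\tau$, dominant right eigenvectors $h_i$ of $D_{1w_i}$ and dominant left eigenvectors $v_j$ of $D_{w_j1}$. At $\tau=0$, take $h_i=o_ie_1$ and $v_j=o_je_1^\top$.

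Consider the signal $\cdots w_i1w_i\,a(i,j)\,w_j1w_j\cdots$. By Lemma 1, its space $H$ just before the letter $a(i,j)$ is $\mathbb Rh_i$, and its space $V$ just after that letter is $\ker v_j$. Thus $v_jD_{a(i,j)}h_i$ never vanishes. It equals $1$ at $\tau=0$, so
$$v_jD_{a(i,j)}h_i>0\qquad\text{for all }\tau.$$
Put $\psi_{ij}=(v_jD_1h_i)(v_jD_2h_i)$. It follows that
$$\psi_{ij}\le0\ \Rightarrow\ o_io_j\,v_j(D_1-D_2)h_i>0,\qquad \psi_{ij}\ge0\ \Rightarrow\ v_j(D_1+D_2)h_i>0.\tag{8}$$

*Step 3: an intermediate system reveals many entries of $o$.* All the $\psi_{ij}$ are negative at $\tau=0$ and positive at $\tau=1$. The parameters at which at least half of them are $\le0$ form a nonempty closed set, and the same holds for $\ge0$. These two sets cover $[0,1]$, so they intersect. Fix $\tau$ in the intersection.

For independent uniform indices $i,j,i',j'$, the event $\psi_{ij}\le0\le\psi_{i'j'}$ has probability at least $1/4$. According to the sign of $\psi_{ij'}$, it implies
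$$\psi_{ij}\le0\le\psi_{ij'}\qquad\text{or}\qquad\psi_{ij'}\le0\le\psi_{i'j'}.$$
One of these two events has probability at least $1/8$.

In the first case, there are $j,j'$ such that $I=\{i:\psi_{ij}\le0\le\psi_{ij'}\}$ has at least $J/8$ elements. Put $y=o_jv_j$ and $y'=v_{j'}$. Then $I$ is the set of indices satisfying
$$(yD_1h_i)(yD_2h_i)\le0\le(y'D_1h_i)(y'D_2h_i),\tag{9}$$
and (8) gives, for $i\in I$,
$$o_i=\operatorname{sign}\big[\,y(D_1-D_2)h_i\cdot y'(D_1+D_2)h_i\,\big].\tag{10}$$

*Step 4: counting.* For arbitrary $(D,y,y')\in\mathbb R^\nu$, where $\nu=3m^2+2m$, define $z\in\{-1,0,1\}^J$ as follows. If $D_{1w_i}$ has a simple, strictly dominant eigenvalue whose eigenvector $h_i$ satisfies (9), let $z_i$ be the right-hand side of (10). Otherwise let $z_i=0$. This definition depends neither on the scaling of $h_i$ nor on $o$.

By the Tarski–Seidenberg theorem, $z_i$ is determined by the signs of finitely many polynomials in the entries of $D_{1w_i},D_1,D_2,y,y'$, and this list of polynomials depends only on $m$. The entries of $D_{1w_i}$ have degree $r+2$ in $D$. For fixed $m$, the vector $z$ is therefore determined by the signs of $O(J)$ polynomials of degree $O(r)$ in $\nu$ variables. It takes $O((Jr)^\nu)$ values.

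In the first case of Step 3, $o$ agrees with one of these vectors on its support, which has at least $J/8$ elements. The second case gives the same count, with the roles of left and right eigenvectors exchanged. So the number of vectors $o$ for which a path exists in dimension $m$ is
$$O\big((Jr)^\nu\,2^{7J/8}\big).$$
For large $r$, this is less than $2^J$. ∎

## VI. CONCLUSIONS

Once fast variables may be added, a path-complete $p$-dominant system is determined up to deformation by its sign class, and a compact family by its dominant bundle. The sign class also specifies exactly which automata can certify a deformation of the system.

Signs of traces already separate components in the planar analysis of [3], and characteristic classes of invariant bundles are known deformation invariants of Anosov representations [8]. The new point here is that these invariants are complete and are all realized, for every $p$, number of modes and language. In this respect, the results resemble the topological descriptions of spaces of transfer functions by Brockett [6] and Segal [7]. The converse theorem in [2] supplies some automaton for each dominant system. Theorem 6 gives a lower bound on its size and shows that this bound is attained in every deformation class. A particular member of the class may need more cones.

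We have not classified the components in a fixed dimension, and Theorem 8 shows that the sign class does not suffice for that purpose. We do not know whether the exponent $3$ in Theorem 7 is optimal. We also do not know whether, for $p\ge2$ and arbitrary switching, the dimension of a deformation can be bounded in terms of $n$ alone.
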